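\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb R}
\newcommand{\St}{\mathbb S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}

\begin{document}
\title[Corner regularity in FSI models]{Sharp corner regularity and exponential norm growth in planar Stokes--Lam\'e interaction, with an application to Physics-Informed Neural Networks}
\author{Claude}
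\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the linear two-dimensional Stokes--Lam\'e system for an elastic polygon immersed in a fluid, with a fixed interface, zero initial data and smooth sources of finite duration. Near a corner, the velocity and the displacement belong to $H^{1+\lambda_*}$ for an explicit $\lambda_*\in(\frac12,1)$, and for generic sources they belong to no higher Sobolev space. The singular term is not a power of the distance $r$ to the corner. It is $r^{\lambda_*}$ times a convolution in time, whose kernel oscillates like $J_0(2\sqrt{ct\log(1/r)})$. At a reentrant corner of the solid there is an interval of Sobolev norms that are finite at all times but, for generic sources, grow exponentially along a sequence of times, although the energy does not increase. We give a formula for the rate. The heat-wave prototype has the same kind of singularity but no such growth. As an application, we bound the error of physics-informed neural networks (PINNs) with no regularity hypothesis on the solution. For an analytic outer wall and sources that are analytic in space and Gevrey in time, near-minimizers of the continuous loss under a bound on pressure and traction converge in energy at a stretched-exponential rate in the width.
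\end{abstract}
\maketitle

\section{Introduction}
Fluid-structure interaction (FSI) models couple a parabolic equation for a viscous fluid to a hyperbolic equation for an elastic body. Flags, blades and notched bodies all have corners. The behavior of the solution at those corners governs both the concentration of stress and the accuracy of numerical methods.

The finite energy theory of the linear fixed-interface models is well established \cite{AT,DGHL}. For a smooth interface, Avalos, Lasiecka and Triggiani \cite{ALT} proved $H^2$ regularity. For non-smooth geometries, the closest result we know is that of Dong, Huang and Li \cite{DHL}. They prove weighted $H^2$ regularity in polygons where the interface meets the outer boundary, by decoupling the Stokes and elasticity problems through interface operators. For stationary problems, Kondrat'ev's theory \cite{K,NP,NS} expands the solution in terms $r^\lambda(\log r)^j$, and the exponents of two bonded elastic wedges go back to Bogy and Wang \cite{BW}. Atkinson and Bourne \cite{AB,BA} observed that in viscoelastic wedges the exponents depend on the Laplace variable, so that the singularity in the time domain is no longer a pure power. This observation is also the starting point of our analysis.

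Regularity is likewise the basis of the error analysis of physics-informed neural networks \cite{RPK,MM,DJM}. Geredeli, Rahman and Verma \cite{GRV} recently carried that analysis to a coupled system. They single out non-smooth interfaces as the difficult case, and complex interfaces as a reason to use a mesh-free method. Their estimates, however, concern the heat-wave prototype with a smooth interface, and they use $H^2$ and $C^4$ norms of the solution. We are thus led to the following questions for the Stokes--Lam\'e system itself.
\begin{itemize}
\item[\textbf{[Q1]}] How regular is the solution at a corner of the interface, and what is the form of its singularity?
\item[\textbf{[Q2]}] Do the corresponding norms stay under control for large times? Does the heat-wave prototype predict their behavior?
\item[\textbf{[Q3]}] Can PINNs still converge when the interface has corners, and how fast?
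\end{itemize}

We answer these questions for an immersed polygon in the plane, with zero initial data and smooth sources of finite duration. The mechanism is simple to describe. After a Laplace transform in time, the fluid acts as an incompressible elastic material whose shear modulus is proportional to the transform variable $s$. The corner exponents therefore move with $s$. Their behavior near $s=\infty$ determines the regularity, and their position for $\re s>0$ determines the growth in time.

Theorem~\ref{thm:finite} answers \textbf{[Q1]}. It gives the singular term and the exact Sobolev exponent $1+\lambda_*$. In contrast with elliptic corner problems, this exponent is attained, and the classical stress intensity factor is always zero. Theorems~\ref{thm:long} and~\ref{thm:hw} address \textbf{[Q2]}. They identify the exponential growth rate of the local $H^{1+\sigma}$ norm for $0<\sigma<\lambda_*$. This rate is positive on an explicit interval of $\sigma$ at every reentrant corner of the solid, whereas it is always zero for the heat-wave system. Theorems~\ref{thm:stab} and~\ref{thm:rate} answer \textbf{[Q3]} for the continuous loss. The energy estimate there involves a computable norm of the pressure and traction of the network, and the rate requires analytic and Gevrey data. To our knowledge these results are new. We do not treat quadrature or optimization errors, three dimensions, or corners on the outer boundary.

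\medskip
\noindent\textbf{Plan of the Paper.} We close this section with the PDE model. Section 2 sets up the resolvent problem and recalls the elliptic theory that we use. Section 3 contains the corner analysis, and Section 4 the application to PINNs. An approximation lemma is proved in the Appendix.

\subsection{Description of the Coupled Stokes--Lam\'e Interaction PDE Problem}
Let $\Omega\subset\R^2$ be a bounded domain with $C^\infty$ boundary $\Gamma_f$. Let $\Omega_s\Subset\Omega$ be a Lipschitz polygon with boundary $\Gamma_s$, and put $\Omega_f=\Omega\setminus\overline{\Omega}_s$. The unit normal $n$ points out of $\Omega_f$. With $\epsilon(\cdot)$ the symmetric gradient, the stresses are
\[
\St_f(u,p)=2\nu\epsilon(u)-pI,\qquad \St_s(w)=2\mu\epsilon(w)+\mu'(\dv w)I,
\]
where $\nu>0$, $\mu>0$ and $\mu+\mu'>0$. We write $\kappa=(\mu'+3\mu)/(\mu'+\mu)>1$. The system is
\begin{equation}\label{fsi}
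\left\{
\begin{aligned}
u_t-\dv\St_f(u,p)&=f_1,\quad \dv u=0&&\text{in }(0,\infty)\times\Omega_f,\\
w_{tt}-\dv\St_s(w)+w&=f_2&&\text{in }(0,\infty)\times\Omega_s,\\
u&=0&&\text{on }(0,\infty)\times\Gamma_f,\\
u=w_t,\quad \St_f(u,p)n&=\St_s(w)n&&\text{on }(0,\infty)\times\Gamma_s,\\
[w(0),w_t(0),u(0)]&=0.
\end{aligned}\right.
\end{equation}
We fix $T>0$. The sources $f=(f_1,f_2)$ belong to the Fr\'echet space $\cD$ of pairs that are $C^\infty$ on $\R\times\overline\Omega_f$ and $\R\times\overline\Omega_s$ and vanish for $t\notin[0,T]$. The energy
\[
\mathcal E[u,w]=\|u\|_{L^2(\Omega_f)}^2+\|w_t\|_{L^2(\Omega_s)}^2+\mathfrak a(w,w),\qquad
\mathfrak a(w,\varphi)=\int_{\Omega_s}\St_s(w):\epsilon(\bar\varphi)+w\cdot\bar\varphi,
\]
is nonincreasing for $t\ge T$. It is convenient to use a single displacement field on $\Omega$:
\[
v=w\ \text{ in }\Omega_s,\qquad v(t)=\int_0^tu(\tau)\,d\tau\ \text{ in }\Omega_f .
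\]

\section{Preliminaries}
Derivatives and their norms are taken separately on the two sides of $\Gamma_s$. We denote by $\rho(x)$ the distance from $x$ to the set of corners.

\subsection{The resolvent problem}
For $\re s>0$ and $F\in L^2(\Omega)^2$, we look for $v\in H_0^1(\Omega)^2$ with $\dv v=0$ in $\Omega_f$, and $p\in L^2(\Omega_f)$, such that
\begin{equation}\label{res}
s^2\int_\Omega v\cdot\bar\varphi+\int_{\Omega_f}\big(2\nu s\,\epsilon(v)-pI\big):\epsilon(\bar\varphi)+\mathfrak a(v,\varphi)=\int_\Omega F\cdot\bar\varphi
\qquad\text{for all }\varphi\in H^1_0(\Omega)^2.
\end{equation}
After multiplication by $\bar s$, the form is coercive on the fields that are divergence free in $\Omega_f$, by Korn's inequality. Also, $\dv:H_0^1(\Omega)^2\to L^2(\Omega_f)$ is onto. Hence \eqref{res} has a unique solution, which is holomorphic in $s$. On each half-plane $\re s\ge s_1>0$ it satisfies
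\begin{equation}\label{en}
\|v\|_{H^1(\Omega)}+|s|^{-1}\|p\|_{L^2(\Omega_f)}\le C\|F\|_{L^2(\Omega)}.
\end{equation}
The Laplace transform $(\hat v,\hat p)$ of the solution of \eqref{fsi} solves \eqref{res} with $F=\hat f(s)$. For $f\in\cD$, every piecewise $C^m$ norm of $\hat f(s)$ decays faster than any power of $|s|$ in $\re s\ge0$.

We now put
\[
\eta=\frac{\mu}{\nu s},\qquad q=\frac{p}{\nu s},\qquad \tau_f=2\epsilon(v)-qI,\qquad \tau_s=\mu^{-1}\St_s(v).
\]
For $V=(v,q)$ we define
\[
P_\eta V=\big(\dv\tau_f,\ \dv v|_{\rm fluid},\ \dv\tau_s,\ [v],\ \tau_fn-\eta\,\tau_sn\big),
\]
where $[v]$ is the jump across the interface. Then \eqref{res} reads
\begin{equation}\label{Peq}
P_\eta V=\Big(\frac{s^2v-F}{\nu s},\ 0,\ \frac{(s^2+1)v-F}{\mu},\ 0,\ 0\Big),\qquad v|_{\Gamma_f}=0 .
\end{equation}
The set $\{\re s\ge s_1\}\cup\{\infty\}$ corresponds to a \emph{compact} disc in $\{\re\eta\ge0\}$.

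The transmission problem $P_\eta$ is elliptic in the sense of \cite{ADN} whenever $\re\eta\ge0$, including $\eta=0$. Indeed, consider a flat interface and a decaying solution with nonzero tangential frequency. Integration in the normal variable gives
\[
\int_{\rm fluid}2|\epsilon(v)|^2+\eta\int_{\rm solid}\tau_s:\epsilon(\bar v)=0.
\]
The real part shows that $v$, and then $q$, vanish in the fluid. The solid part then has zero Dirichlet data and vanishes too. Consequently the local estimates of \cite{ADN} hold away from the corners, uniformly for $\eta$ in compact sets. They apply to the solution of \eqref{res}, which is piecewise $H^2\times H^1$ there by tangential difference quotients.

\subsection{The model problem in two sectors}
Fix a corner and place it at the origin. Let $\alpha\in(0,2\pi)\setminus\{\pi\}$ be the angle of the solid, and let $\beta=2\pi-\alpha$. In polar coordinates, the solid sector is $|\theta|<\alpha/2$ and the fluid sector is its complement. Let $B$ be a disc about the corner, of radius less than $1/2$, such that $\Omega_s$ and $\Omega_f$ coincide with these sectors in $2B$. We write $B_s=B\cap\Omega_s$, $B_f=B\cap\Omega_f$ and $\ell=\log(1/r)$.

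On the infinite sectors, set $\|g\|_{K^m_a}^2=\sum_{k\le m}\|r^{k-a}\nabla^kg\|_{L^2}^2$. Let $\cX^m_\sigma$ be the space of pairs $(v,q)\in K^{m+2}_{\sigma+1}\times K^{m+1}_\sigma$. Let $\cY^m_\sigma$ be the product of $K^m_{\sigma-1}$, $K^{m+1}_\sigma$, $K^m_{\sigma-1}$ and the trace spaces of $K^{m+2}_{\sigma+1}$ and $K^{m+1}_\sigma$. Sobolev's inequality on dyadic annuli gives
\begin{equation}\label{emb1}
|\nabla^kv|\le Cr^{\sigma-k}\|V\|_{\cX^k_\sigma},\qquad |\nabla^kq|\le Cr^{\sigma-k-1}\|V\|_{\cX^{k+1}_\sigma}.
\end{equation}
For $0<\sigma<1$ we also have, on $B_s$ and on $B_f$,
\begin{equation}\label{emb2}
K^1_\sigma\subset H^\sigma,\qquad K^2_{1+\sigma}\subset H^{1+\sigma}\subset C^{0,\sigma}.
\end{equation}
The weighted inclusions follow by splitting the Gagliardo integral at $|x-y|=c|x|$.

We call $\lambda$ an \emph{eigenvalue} of $P_\eta$ if $P_\eta V=0$ has a nonzero solution $V=(r^\lambda\Phi(\theta),r^{\lambda-1}\Pi(\theta))$, and we call $V$ an \emph{eigensolution}. The following theorem is due to Kondrat'ev \cite{K}; see \cite[Chapter 3]{NP} for elliptic systems and \cite{NS} for interface problems. (Using $\log r$ as a variable and mapping both angular intervals onto $(0,1)$ turns $P_\eta$ into an ordinary elliptic boundary value problem in a strip.)

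\begin{theorem}\label{thm:K}
Let $\re\eta\ge0$ and $m\ge0$. Each vertical strip of finite width contains finitely many eigenvalues. If none lies on $\re\lambda=\sigma$, then $P_\eta:\cX^m_\sigma\to\cY^m_\sigma$ is an isomorphism.

Let $\sigma_1<\sigma_2$ be two such numbers and let the data belong to $\cY^m_{\sigma_1}\cap\cY^m_{\sigma_2}$. Then the two solutions differ by a finite sum of terms
\[
\sum_j(\log r)^j\big(r^\lambda\Phi_j(\theta),r^{\lambda-1}\Pi_j(\theta)\big),
\]
where $\lambda$ is an eigenvalue with $\sigma_1<\re\lambda<\sigma_2$. In each such term, the coefficient of the highest power of $\log r$ is an eigensolution. An algebraically simple eigenvalue contributes only a multiple of its eigensolution.
\end{theorem}

\section{Corner Singularities for the PDE system \eqref{fsi}}
\subsection{The characteristic equation}
For $\omega\in(\pi,2\pi)$ and $0<k\le1$, let $\Lambda(\omega,k)$ be the root of
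\[
\sin\lambda\omega=k\lambda|\sin\omega|\qquad\text{in }(0,\pi/\omega).
\]
The function $\lambda^{-1}\sin\lambda\omega$ has negative derivative on this interval, so the root is unique, simple and decreasing in $k$. It exceeds $1/2$ because $\sin(\omega/2)>\frac12|\sin\omega|$.

\begin{definition}
The \emph{critical exponent} of the corner is
\[
\lambda_*=\Lambda(\beta,1)\ \text{ if }\alpha<\pi,\qquad \lambda_*=\Lambda(\alpha,1/\kappa)\ \text{ if }\alpha>\pi .
\]
Its \emph{characteristic functions} are
\begin{equation}\label{det}
\Delta^\pm(\lambda,\eta)=(D_\alpha^\pm+\eta N_\alpha^\pm)(N_\beta^\pm+\eta D_\beta^\pm)+2(\kappa+1)\eta Z^2,
\end{equation}
where $Z=\sin\lambda(\alpha-\pi)$ and
\begin{align*}
N_\alpha^\pm&=\sin\lambda\alpha\pm\lambda\sin\alpha,&D_\alpha^\pm&=\kappa\sin\lambda\alpha\mp\lambda\sin\alpha,\\
N_\beta^\pm&=\sin\lambda\beta\pm\lambda\sin\beta,&D_\beta^\pm&=\sin\lambda\beta\mp\lambda\sin\beta .
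\end{align*}
\end{definition}

Thus $\lambda_*$ is the leading exponent of a traction-free fluid wedge if $\alpha<\pi$, and of a clamped solid wedge if $\alpha>\pi$. For real $\eta$, \eqref{det} is a form of the determinant in \cite{BW}. We include its derivation because we need complex $\eta$ and multiplicities.

\begin{lemma}\label{lem:roots}
\begin{itemize}
\item[(a)] The eigenvalues with $0<\re\lambda<1$ are the zeros of $\Delta^+\Delta^-(\cdot,\eta)$, and a simple zero is an algebraically simple eigenvalue. If $\eta\ne0$, the profile $\Phi$ of a corresponding eigensolution vanishes identically in neither sector.
\item[(b)] There are $\eta_0>0$ and $\delta\in(0,1-\lambda_*)$ with the following property. For complex $|\eta|\le\eta_0$, the function $\Delta^+\Delta^-$ has exactly one zero with $0<\re\lambda\le\lambda_*+\delta$. This zero is simple and is holomorphic in $\eta$. As a function of $s=\mu/(\nu\eta)$, it satisfies
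\begin{equation}\label{lams}
\lambda(s)=\lambda_*+\frac{c_*}{s}+O(|s|^{-2}),\qquad c_*>0 .
\end{equation}
Its eigensolution $V^s=(r^{\lambda(s)}\Phi(s,\theta),r^{\lambda(s)-1}\Pi(s,\theta))$ can be chosen holomorphic near $s=\infty$ and real for real $s$, with $\Phi_0:=\Phi(\infty,\cdot)\not\equiv0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We identify $\R^2$ with $\mathbb C$ and use the Kolosov--Muskhelishvili formulas \cite{Mu}. For holomorphic $\phi$ and $\psi$, put
\[
v=\kappa\phi-z\overline{\phi'}-\overline\psi,\qquad H=(\kappa+1)\phi-v .
\]
Then $\dv\tau_s=0$, and the traction $\tau_sn$ on a ray is $2i\partial_rH$, up to a sign fixed by the orientation of $n$. The same formulas with $\kappa=1$ and $q=-4\re\phi'$ give Stokes solutions and their traction $\tau_fn$.

Take $\lambda$ real for the moment. Let $\iota=1$ for solutions that are symmetric about the bisector (upper signs), and $\iota=i$ for antisymmetric ones (lower signs). With real coefficients, choose
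\[
(\phi,\psi)=(\iota a,\bar\iota b)\,z^\lambda\ \text{ in the solid},\qquad (\phi,\psi)=(\iota a',\bar\iota b')(-z)^\lambda\ \text{ in the fluid}.
\]
The Cartesian components of these solutions extend holomorphically in $\lambda$, and so do the real equations below. For $0<\re\lambda<1$, the Cauchy data on a ray determine $v$ and $H$ on that ray, hence $\phi$ and $\psi$. So in each sector we have a fundamental system for the angular differential equations, which have total order four. This also proves the last claim of (a): if $\eta\neq0$ and $\Phi$ vanishes in one sector, then the Cauchy data vanish in the other.

By symmetry it suffices to impose the interface conditions at $\theta=\alpha/2$. There the two values of $v/(\iota r^\lambda)$ are
\[
d_s=e^{-i\lambda\alpha/2}\big(\kappa ae^{i\lambda\alpha}\mp a\lambda e^{i\alpha}-b\big),\qquad
d_f=e^{i\lambda\beta/2}\big(a'e^{-i\lambda\beta}\mp a'\lambda e^{-i\beta}-b'\big).
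\]
The equation $d_s=d_f=:d$ determines $b$ and $b'$ from $a$ and $a'$, since its determinant is $\pm\sin\lambda\pi\ne0$. It also gives
\[
\im(e^{i\lambda\alpha/2}d)=aD_\alpha^\pm,\qquad \im(e^{-i\lambda\beta/2}d)=-a'D^\pm_\beta .
\]
The traction condition is
\[
2a'e^{-i\lambda\beta/2}-d=\eta\big((\kappa+1)ae^{i\lambda\alpha/2}-d\big).
\]
Apply the functionals $\im(e^{i\lambda\alpha/2}\,\cdot\,)$ and $\im(e^{-i\lambda\beta/2}\,\cdot\,)$, treating $\eta$ as a scalar. They are independent, again because $\sin\lambda\pi\ne0$. We obtain
\begin{equation}\label{mat}
\begin{pmatrix}D_\alpha^\pm+\eta N_\alpha^\pm&-2Z\\ (\kappa+1)\eta Z&N_\beta^\pm+\eta D_\beta^\pm\end{pmatrix}
\begin{pmatrix}a\\a'\end{pmatrix}=0 .
\end{equation}
The determinant is $\Delta^\pm$. Every elimination was holomorphically invertible in the strip, so multiplicities are preserved.

(b) At $\eta=0$ we have $\Delta^\pm=D_\alpha^\pm N_\beta^\pm$. For $\lambda=x+iy$,
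\begin{equation}\label{sin}
|\sin\lambda\omega|^2=\sin^2x\omega+\sinh^2y\omega ,
\end{equation}
and $|\sinh y\omega|>|y\sin\omega|$ if $y\ne0$. If $\omega<\pi$, concavity of the sine gives $|\sin\lambda\omega|>|\lambda\sin\omega|$ for $0\le x<1$, $\lambda\ne0$. If $\omega>\pi$, then $|\sin\lambda\omega|>k|\lambda\sin\omega|$ for $0\le x\le\Lambda(\omega,k)$, except at $\lambda=0$ and $\lambda=\Lambda(\omega,k)$.

Each factor $D^\pm_\alpha$, $N^\pm_\beta$ has a simple zero at $\lambda=0$. Hence the only zero of $\lambda^{-4}\Delta^+\Delta^-(\lambda,0)$ in $0\le\re\lambda\le\lambda_*$ is the simple zero $\lambda_*$. It belongs to $N_\beta^+$ if $\alpha<\pi$, and to $D_\alpha^-$ if $\alpha>\pi$. Moreover $\lambda^{-4}\Delta^+\Delta^-$ is entire for every $\eta$, and
\[
\Delta^\pm=(\kappa+\eta)(1+\eta)\sin\lambda\alpha\,\sin\lambda\beta\,(1+o(1))\qquad\text{as }|y|\to\infty,
\]
uniformly for $0\le x\le1$ and small $\eta$. Rouch\'e's theorem now gives $\delta$, $\eta_0$ and a holomorphic simple zero. As a null vector of \eqref{mat} we take $(2Z,D_\alpha^++\eta N_\alpha^+)$ if $\alpha<\pi$, and $(N_\beta^-+\eta D_\beta^-,-(\kappa+1)\eta Z)$ if $\alpha>\pi$.

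Implicit differentiation, with the sign just identified, gives
\begin{equation}\label{cstar}
c_*=-\frac\mu\nu\,\frac{N_\alpha N_\beta+D_\alpha D_\beta+2(\kappa+1)Z^2}{\partial_\lambda(D_\alpha N_\beta)}\bigg|_{\lambda=\lambda_*}.
\end{equation}
At $\lambda_*$, one of the four factors $N_\alpha,N_\beta,D_\alpha,D_\beta$ vanishes with negative derivative, and the other three are positive. Since $Z\neq0$, it follows that $c_*>0$.
\end{proof}

\subsection{Decomposition of the resolvent}
Let $|F|_m=\sum_{k\le m}\|\rho^k\nabla^kF\|_{L^2}$. A quantity that is linear in $F$ will be called \emph{tame} on a half-plane if it is holomorphic in $s$ and bounded by $C|s|^N|F|_m$ for some $C$ and $N$.

\begin{lemma}\label{lem:dec}
Let $m\ge0$, $|F|_m<\infty$ and $0<\sigma<1$. Let $V=(v,q)$ be given by \eqref{res}.
\begin{itemize}
\item[(a)] Suppose that no eigenvalue lies on $\re\lambda=\sigma$. Then, in $B$,
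\begin{equation}\label{dec}
V=(v(0),0)+V_{\rm sing}+V_\sigma,\qquad V_\sigma\in\cX^m_\sigma .
\end{equation}
Here $V_{\rm sing}$ is a finite sum as in Theorem~\ref{thm:K}, with exponents in $0<\re\lambda<\sigma$. It depends continuously on $F\in L^2$. Every eigensolution with exponent in this strip equals $V_{\rm sing}$ for some $F\in L^2$.
\item[(b)] Let $s_1>0$. Suppose that there is no eigenvalue in $0<\re\lambda\le\sigma$ for any $s\in\{\re s\ge s_1\}\cup\{\infty\}$. Then $V_{\rm sing}=0$, and $v(0)$ and $V_\sigma$ are tame on $\re s\ge s_1$.
\item[(c)] Let $\sigma=\lambda_*+\delta$ and let $s_1$ be large. Then $V_{\rm sing}=(k(s)F)\,V^s$ for a linear functional $k(s)$, and $k(s)F$, $v(0)$ and $V_\sigma$ are tame on $\re s\ge s_1$. There is a holomorphic, polynomially bounded function $F^\sharp(s)\in L^2$ with $k(s)F^\sharp(s)=1$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\chi$ be a radial cutoff that equals $1$ on $B$ and is supported in $2B$. For $0<\varepsilon<1$, Hardy's inequality gives $\|r^{\varepsilon-1}v\|_{L^2}\le C\|v\|_{H^1}$. Apply the local elliptic estimates to \eqref{Peq} on dyadic annuli, starting from \eqref{en}, and use induction on $m$. This shows that $\chi V$ is tame in $\cX^m_{-\varepsilon}$ on every half-plane $\re s\ge s_1>0$. It also shows that $V$ is tame in $H^{m+2}\times H^{m+1}$ away from the corners. By \eqref{Peq}, the data $P_\eta(\chi V)$ are therefore tame in $\cY^m_\sigma$ for every $\sigma<1$.

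Let $V_\sigma\in\cX^m_\sigma$ be the solution of $P_\eta V_\sigma=P_\eta(\chi V)$. Choose $\varepsilon$ so that the line $\re\lambda=-\varepsilon$ is free of eigenvalues. By Theorem~\ref{thm:K}, $\chi V-V_\sigma$ is a finite sum with exponents in $-\varepsilon<\re\lambda<\sigma$. This sum lies in $H^1\times L^2$ near the origin, so its terms with $\re\lambda\le0$ reduce to a constant translation. This proves \eqref{dec}. If $\sigma_1\in(0,\sigma)$ lies below all positive real parts of eigenvalues, then
\begin{equation}\label{diff}
V_{\rm sing}=V_{\sigma_1}-V_\sigma ,
\end{equation}
and the case $m=0$ gives the continuity in $F$.

Now take an eigensolution with $0<\re\lambda<\sigma$. Multiply its solid part, its pressure and the homogeneous stream function of its fluid part by $\chi$. The result is divergence free in the fluid. It violates the two interface conditions only by smooth functions with compact support in the open edges. We remove these by adding a smooth field in the solid, supported away from the corners, with prescribed value and traction on the edges. This can be done by a fixed linear operator, because the value and the traction determine the normal derivative. The field so obtained agrees with the eigensolution near the origin. It solves \eqref{res} for an $F$ that is piecewise smooth away from the origin and equals $s^2v$ or $(s^2+1)v$ near it. Thus $F\in L^2$, and (a) is proved.

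In (b), $P_\eta$ is affine in $\eta$ and invertible on a compact disc. Its inverse is therefore holomorphic and bounded there, and $V_\sigma$ is tame. So is $v(0)$, by \eqref{dec}.

In (c), Lemma~\ref{lem:roots}(b) allows the same argument on the two lines $\re\lambda=\lambda_*/2$ and $\re\lambda=\lambda_*+\delta$. By \eqref{diff}, $(k(s)F)V^s$ is tame on a fixed annulus. Since $\Phi_0\not\equiv0$, $k(s)F$ is tame. The construction above, applied to $V^s$, gives $F^\sharp(s)$.
\end{proof}

\subsection{The singular term and the sharp regularity}
We can now answer \textbf{[Q1]}. In the next theorem all estimates are uniform on bounded time intervals.

\begin{theorem}\label{thm:finite}
There are a number $b_*\in\R$ and a kernel $G(t,\ell,\theta)$, depending only on $\alpha$, $\kappa$ and $\mu/\nu$, and a linear map $\cD\ni f\mapsto K\in C^\infty([0,\infty))$, such that the solution of \eqref{fsi} has the following properties in $B$.
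\begin{itemize}
\item[(i)] The displacement has the expansion
\begin{equation}\label{exp}
v(t,x)=v(t,0)+r^{\lambda_*}\int_0^tG(t-\tau,\ell,\theta)K(\tau)\,d\tau+O(r^{\lambda_*+\delta}).
\end{equation}
With $c_*>0$ given by \eqref{cstar} and $J_0$ the Bessel function,
\begin{equation}\label{bessel}
G(t,\ell,\theta)=e^{b_*t}J_0\big(2\sqrt{c_*t\ell}\,\big)\Phi_0(\theta)+O\big(\sqrt{t/\ell}\,\big)\qquad\text{as }\ell\to\infty .
\end{equation}
\item[(ii)] For all integers $j,k,N\ge0$,
\begin{equation}\label{point}
|\partial_t^j\nabla^k(v-v(t,0))|+r|\partial_t^j\nabla^kp|\le Cr^{\lambda_*-k}\ell^{-N}.
\end{equation}
In particular, $u$, $w$ and $p$ are $C^\infty$ in time with values in $H^{1+\lambda_*}(B_f)$, $H^{1+\lambda_*}(B_s)$ and $H^{\lambda_*}(B_f)$, respectively.
\item[(iii)] The sources for which $K\equiv0$ on $(0,T)$ form a proper closed subspace of $\cD$. For every other source and every $\sigma>\lambda_*$, the bound
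\begin{equation}\label{false}
\int_0^T|v(t,x)-v(t,0)|\,dt=O(r^\sigma)
\end{equation}
fails both in $B_s$ and in $B_f$. In particular,
\[
w\notin L^1(0,T;H^{1+\sigma}(B_s))\qquad\text{and}\qquad u\notin L^1(0,T;H^{1+\sigma}(B_f)).
\]
\end{itemize}
\end{theorem}

\begin{remark}
By \eqref{point}, $r^{1-\lambda_*}$ times the stress tends to zero at the corner. Yet by (iii), no better power of $r$ holds for generic sources. Hence the singularity cannot be described by finitely many terms $c(t)r^\lambda(\log r)^j\Phi(\theta)$. The function $K$ takes the place of the stress intensity factor.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
We divide the proof into three parts.

\medskip
\noindent\textbf{\underline{Part I:}} \emph{The expansion.} With $k(s)$ as in Lemma~\ref{lem:dec}(c), define $K$ by $\hat K(s)=s\,k(s)\hat f(s)$. This function is holomorphic and rapidly decreasing in $\re s\ge s_1$. So $K$ is smooth and vanishes for $t\le0$. For $t\ge0$, define
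\begin{equation}\label{G}
G(t,\ell,\theta)=\frac1{2\pi i}\oint e^{st-\ell(\lambda(s)-\lambda_*)}\,\Phi(s,\theta)\,\frac{ds}s ,
\end{equation}
where the integral is over a large circle. Since $\lambda$ and $\Phi$ are holomorphic at infinity, the Laplace transform of $r^{\lambda_*}G$ is $r^{\lambda(s)}\Phi(s,\theta)/s$. We invert the Laplace transform in \eqref{dec}, with $\sigma=\lambda_*+\delta$, and use \eqref{emb1}. This gives \eqref{exp}, with a remainder that may be differentiated any number of times in $t$ and $x$.

By \eqref{lams}, $\zeta=c_*/(\lambda(s)-\lambda_*)$ is a conformal coordinate near infinity, and $s=\zeta+b_*+O(1/\zeta)$ for a real number $b_*$. In this coordinate,
\[
G=\frac1{2\pi i}\oint e^{\zeta t-c_*\ell/\zeta}\,\big(e^{b_*t}\Phi_0(\theta)+O(|\zeta|^{-1})\big)\frac{d\zeta}\zeta ,
\]
where the error term does not depend on $\ell$. For $t>0$ and large $\ell$, we integrate over the circle $\zeta=(c_*\ell/t)^{1/2}e^{i\vartheta}$. There the exponent equals $2i\sqrt{c_*t\ell}\,\sin\vartheta$, which is purely imaginary. Bessel's integral formula gives \eqref{bessel}.

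\medskip
\noindent\textbf{\underline{Part II:}} \emph{The endpoint regularity.} Increase $s_1$ if necessary. On the line $\re s=s_1$, \eqref{lams} yields
\[
\re\lambda(s)-\lambda_*\ge\frac{c_*s_1-C}{|s|^2}\ge\frac1{|s|^2},
\qquad\text{so}\qquad
|r^{\lambda(s)}|\le r^{\lambda_*}e^{-\ell/|s|^2}\le C_Nr^{\lambda_*}\ell^{-N}|s|^{2N}.
\]
In the inversion integral, the rapid decay of $\hat K$ absorbs every power of $|s|$. This proves \eqref{point} for the singular terms of $v$ and $p$. The remainder satisfies a better bound. Since $\int_0^{1/2}r^{-1}\ell^{-2}\,dr<\infty$, it follows that $\partial_t^j(v-v(t,0))\in K^2_{1+\lambda_*}$ and $\partial_t^jp\in K^1_{\lambda_*}$ in $B$. Now apply \eqref{emb2}.

\medskip
\noindent\textbf{\underline{Part III:}} \emph{Sharpness.} By Lemma~\ref{lem:dec}(c) with $m=0$, the map $f\mapsto K$ is causal. For some $N$, it is also continuous from $H^N_0(0,T;L^2)$ to $C([0,T])$. So the exceptional sources form a closed subspace.

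To see that this subspace is proper, take $0\ne h\in C_c^\infty(0,T)$. Let $f^\sharp$ be the inverse Laplace transform of $\hat hF^\sharp$. It is smooth in time with values in $L^2$, it vanishes before the support of $h$, and its coefficient is $K=h'$. Cut off $f^\sharp$ in time between the support of $h$ and $T$. By causality, $K$ is unchanged on the support of $h$. Approximating the result in $H_0^N(0,T;L^2)$ by elements of $\cD$ gives a source with $K\not\equiv0$ on $(0,T)$.

Suppose next that \eqref{false} holds in one of the sectors. We may assume that $\sigma<\lambda_*+\delta$. By Lemma~\ref{lem:roots}(a), there is an angle $\theta_0$ in that sector for which some component $\varphi(s)$ of $\Phi(s,\theta_0)$ is not identically zero. Since $\varphi$ is holomorphic at infinity, $|\varphi(s)|\ge c|s|^{-j}$ for some integer $j\ge0$ and all large $|s|$.

Let $y_r(t)$ be the corresponding component of the singular term in \eqref{exp} at $(r,\theta_0)$. Then
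\[
\hat y_r=r^{\lambda(s)}\varphi(s)\hat K(s)/s,\qquad \|y_r\|_{L^1(0,T)}\le Cr^\sigma .
\]
Let $M_r$ be the inverse Laplace transform of $r^{-\lambda(s)}s^{-j-2}/\varphi(s)$. It vanishes for $t<0$. Fix $\sigma'\in(\lambda_*,\sigma)$, and invert on a vertical line so far to the right that $\re\lambda(s)\le\sigma'$ on it. This gives $|M_r|\le Cr^{-\sigma'}$ on $[0,T]$.

The convolution $M_r*y_r$ has Laplace transform $s^{-j-3}\hat K$, so it does not depend on $r$. On $[0,T]$ it is $O(r^{\sigma-\sigma'})$. Letting $r\to0$ shows that the $(j+3)$-fold primitive of $K$ vanishes on $[0,T]$. Hence so does $K$. The last assertion of (iii) follows from \eqref{emb2}.
\end{proof}

\subsection{Growth of Sobolev norms}
We turn to \textbf{[Q2]}. For $0<\sigma<\lambda_*$, define
\begin{equation}\label{gamma}
\gamma(\sigma)=\sup\Big\{\re s:\ \re s>0,\ \ \Delta^+\Delta^-\Big(\lambda,\frac\mu{\nu s}\Big)=0\text{ for some }\lambda\text{ with }0<\re\lambda\le\sigma\Big\},
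\end{equation}
with $\gamma(\sigma)=0$ if the set is empty. By Lemma~\ref{lem:roots}(b), $\gamma(\sigma)$ is finite. It depends only on $\sigma$, $\alpha$, $\kappa$ and $\mu/\nu$.

\begin{theorem}\label{thm:long}
Let $0<\sigma<\lambda_*$.
\begin{itemize}
\item[(i)] For every $f\in\cD$ and every $\varepsilon>0$,
\[
\|w(t)\|_{H^{1+\sigma}(B_s)}+\|u(t)\|_{H^{1+\sigma}(B_f)}\le Ce^{(\gamma(\sigma)+\varepsilon)t},\qquad t\ge0 .
\]
\item[(ii)] Suppose that $\gamma(\sigma)>0$. Then, for all $f$ outside a countable union of proper closed subspaces of $\cD$,
\[
\limsup_{t\to\infty}\frac{\log\|w(t)\|_{H^{1+\sigma}(B_s)}}t=\limsup_{t\to\infty}\frac{\log\|u(t)\|_{H^{1+\sigma}(B_f)}}t=\gamma(\sigma).
\]
\item[(iii)] Suppose that $\alpha>\pi$. Then the interval $\Lambda(\alpha,1)<\sigma<\lambda_*$ is not empty. For $\sigma$ in this interval, the quadratic $\Delta^+(\sigma,\cdot)$ has exactly one positive root $\eta_\sigma$, and
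\[
\gamma(\sigma)\ge\frac{\mu}{\nu\eta_\sigma}>0 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) Apply Lemma~\ref{lem:dec}(b) with $s_1=\gamma(\sigma)+\varepsilon$. Invert the Laplace transform on $\re s=s_1$, and use \eqref{emb2}.

(ii) Let $0<\gamma'<\gamma(\sigma)$. Choose a pair $(\lambda,s)$ as in \eqref{gamma} with $\re s>\gamma'$. The polynomial $\Delta^+\Delta^-(\lambda,\cdot)$ is not identically zero, because it does not vanish at $\eta=0$. Its root therefore persists under small changes of $\lambda$, and we may assume that $\re\lambda<\sigma$.

For this $s$, choose $\sigma'\in(\re\lambda,\sigma)$ so that no eigenvalue has real part $\sigma'$, and apply Lemma~\ref{lem:dec}(a) with $\sigma'$. The map $F\mapsto V_{\rm sing}$ is continuous on $L^2$ and is not zero. The map $f\mapsto\hat f(s)$ has dense range in $L^2$. So the sources with $V_{\rm sing}=0$ form a proper closed subspace $\cD_{\gamma'}$ of $\cD$.

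Suppose that $\|w(t)\|_{H^{1+\sigma}(B_s)}\le Ce^{\gamma't}$. Then $\hat w(s)\in H^{1+\sigma}(B_s)\subset C^{0,\sigma}$. By \eqref{dec} and \eqref{emb1}, the displacement in $V_{\rm sing}$ is $O(r^{\sigma'})$ in the solid. All its exponents have real part less than $\sigma'$, so it vanishes there. If $V_{\rm sing}$ were not zero, one of its highest logarithmic coefficients would be an eigensolution that vanishes in the solid. This contradicts Lemma~\ref{lem:roots}(a). Hence $f\in\cD_{\gamma'}$. The same argument applies to $\hat u=s\hat v$ in the fluid. Now let $\gamma'$ increase to $\gamma(\sigma)$ along a sequence.

(iii) Since $\kappa>1$, we have $\Lambda(\alpha,1)<\Lambda(\alpha,1/\kappa)=\lambda_*$. At a point $\lambda=\sigma$ of this interval, $N_\alpha^+<0$, while $D_\alpha^+$, $N_\beta^+$ and $D_\beta^+$ are positive. So $\Delta^+(\sigma,\cdot)$ has positive constant term $D^+_\alpha N^+_\beta$ and negative leading coefficient $N^+_\alpha D^+_\beta$. It therefore has exactly one positive root.
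\end{proof}

\begin{remark}
The number $\Lambda(\alpha,1)$ is the exponent of a traction-free notch. Thus a notch has the regularity of a clamped one at each finite time, but generically the part of that regularity which exceeds the traction-free value costs an exponential factor. For example, let $\alpha=3\pi/2$ and $\mu'=\mu$. Then $\Lambda(\alpha,1)\approx0.544$, $\lambda_*\approx0.602$ and
\[
\Delta^+(0.6,\eta)\approx1.716+3.772\,\eta-0.0608\,\eta^2 .
\]
So the growth rate of the $H^{1.6}$ norm is at least $\mu/(63\nu)$. Outside the range in (iii), \eqref{gamma} still gives the rate, but we have not determined whether it vanishes.
\end{remark}

\subsection{The heat-wave prototype}
The system of \cite{GRV} is obtained from \eqref{fsi} by dropping the pressure and the divergence constraint, and replacing $\St_f$ and $\St_s$ by $\nabla u$ and $\nabla w$.

\begin{theorem}\label{thm:hw}
Let $\omega=\max(\alpha,\beta)$. Theorem~\ref{thm:finite} holds for the heat-wave system, with $p$ omitted and
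\[
\lambda_*=\frac\pi\omega,\qquad c_*=\frac2\omega\cot\frac{\pi(2\pi-\omega)}{2\omega}.
\]
For every $f\in\cD$, $0<\sigma<\lambda_*$ and $\varepsilon>0$, the norms $\|w(t)\|_{H^{1+\sigma}(B_s)}$ and $\|u(t)\|_{H^{1+\sigma}(B_f)}$ are $O(e^{\varepsilon t})$.
\end{theorem}

Here the Cartesian components decouple, and the statement is understood for each scalar component.

\begin{proof}
Now $\eta=1/s$, and $P_\eta$ is the transmission problem for the Laplacian with flux condition $\partial_nv|_{\rm fluid}=\eta\,\partial_nv|_{\rm solid}$. Section 2 applies with the pressure omitted. Matching the even and the odd harmonic functions of degree $\lambda$ in the two sectors gives
\[
\Delta^\pm=(1+\eta)\sin\lambda\pi\pm(1-\eta)\sin\lambda(\pi-\alpha).
\]
At $\eta=0$ we have $\Delta^+\Delta^-=\sin\lambda\alpha\sin\lambda\beta$. Its only zero in $0<\re\lambda<1$ is the simple zero $\pi/\omega$. Near this zero the equation reads
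\[
\cot(\lambda\omega/2)=-\eta\cot\big(\lambda(2\pi-\omega)/2\big),
\]
which gives $c_*$. Applying Rouch\'e's theorem to $\lambda^{-2}\Delta^+\Delta^-$, we obtain Lemma~\ref{lem:roots}. The proofs of Lemma~\ref{lem:dec}, Theorem~\ref{thm:finite} and Theorem~\ref{thm:long}(i) then apply, with no need for a stream function.

It remains to show that $\gamma(\sigma)=0$. For $0<x<\pi/\omega$,
\[
\sin^2x\pi-\sin^2x(\pi-\alpha)=\sin x\alpha\,\sin x\beta>0 .
\]
By \eqref{sin}, $|\sin\lambda\pi|>|\sin\lambda(\pi-\alpha)|$ whenever $0<\re\lambda<\lambda_*$. Also $|1+\eta|>|1-\eta|$ when $\re\eta>0$. Hence $\Delta^\pm\ne0$ there.
\end{proof}

In particular, the $H^2$ and $C^4$ regularity that \cite{GRV} uses for smooth interfaces fails at every corner for generic smooth sources.

\section{Neural Networks for the PDE system \eqref{fsi}}
The inequality $\lambda_*>1/2$ replaces $H^2$ regularity in the error analysis. Fix $\sigma>1/2$ smaller than the critical exponents of all corners. By \eqref{point} and the smoothness away from the corners, we have on $[0,T]$
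\begin{equation}\label{glob}
|\partial_t^jv|\le C,\qquad |\partial_t^j\nabla^kv|+|\partial_t^j\nabla^{k-1}p|\le C\rho^{\sigma-k}\qquad(j\ge0,\ k\ge1).
\end{equation}
Thus the tractions are square integrable on $\partial\Omega_f$. Green's formula is valid, since the integrals over small circles about the corners tend to zero.

\subsection{Physics-Informed Neural Networks}
From now on, $\theta$ denotes the parameters of a $\tanh$ network $(t,x)\mapsto(u_\theta,p_\theta,w_\theta)\in\R^5$. On the time interval $(0,T)$, its residuals are
\begin{align*}
\text{Interior:}\quad&\cR_u=\partial_tu_\theta-\dv\St_f(u_\theta,p_\theta)-f_1,\qquad \cR_{\rm div}=\dv u_\theta&&\text{in }\Omega_f,\\
&\cR_w=\partial_t^2w_\theta-\dv\St_s(w_\theta)+w_\theta-f_2&&\text{in }\Omega_s,\\
\text{Boundary:}\quad&\cR_{BC}=u_\theta&&\text{on }\Gamma_f,\\
\text{Interface:}\quad&\cR_{IF1}=u_\theta-\partial_tw_\theta,\qquad\cR_{IF2}=\St_f(u_\theta,p_\theta)n-\St_s(w_\theta)n&&\text{on }\Gamma_s .
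\end{align*}

\begin{definition}[Generalization Error]
The square $E_G(\theta)^2$ of the generalization error is the sum of the squared space-time $L^2$ norms of these six residuals and the initial energy $\mathcal E[u_\theta,w_\theta](0)$. We also set
\[
\mathcal B(\theta)=\|p_\theta\|_{L^2((0,T)\times\Omega_f)}+\|\St_f(u_\theta,p_\theta)n\|_{L^2((0,T)\times\partial\Omega_f)} .
\]
The same quantity for the exact solution is denoted by $\mathcal B_*$. It is finite by \eqref{glob}.
\end{definition}

The second estimate below adapts the energy argument of \cite{GRV}.

\begin{theorem}\label{thm:stab}
Let $f\in\cD$ and $(e_u,e_p,e_w)=(u_\theta-u,p_\theta-p,w_\theta-w)$. For every $\psi\in\cD$,
\begin{equation}\label{weak}
\Big|\int_0^T\!\!\int_{\Omega_f}e_u\cdot\psi_1+\int_0^T\!\!\int_{\Omega_s}\partial_te_w\cdot\psi_2\Big|\le C_\psi E_G(\theta).
\end{equation}
Moreover,
\begin{equation}\label{strong}
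\sup_{0\le t\le T}\mathcal E[e_u,e_w]+\|e_u\|^2_{L^2(0,T;H^1(\Omega_f))}\le CE_G(\theta)\big(E_G(\theta)+\mathcal B(\theta)+\mathcal B_*\big).
\end{equation}
The constants do not depend on the network.
\end{theorem}

\begin{proof}
Let $(u^*,p^*,w^*)$ solve \eqref{fsi} with the source $\psi(T-\cdot)$. Test the error equations at time $t$ with $u^*(T-t)$ and $w_t^*(T-t)$. After integration by parts, the expression inside the absolute value in \eqref{weak} equals
\begin{align*}
&\int_0^T\Big[(\cR_u,u^*)+(\cR_w,w^*_t)-(\cR_{\rm div},p^*)-\langle\cR_{BC},\St^*n\rangle_{\Gamma_f}-\langle\cR_{IF1},\St^*n\rangle_{\Gamma_s}+\langle\cR_{IF2},u^*\rangle_{\Gamma_s}\Big]dt\\
&\qquad+(e_u(0),u^*(T))+(\partial_te_w(0),w^*_t(T))-\mathfrak a(e_w(0),w^*(T)).
\end{align*}
Here $\St^*=\St_f(u^*,p^*)$, and the starred fields under the integral are evaluated at $T-t$. Estimate \eqref{glob} for the starred solution gives \eqref{weak}.

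Next, test the error equations with $e_u$ and $\partial_te_w$. With $\St^e=\St_f(e_u,e_p)$, we get
\begin{align*}
\frac12\frac d{dt}\mathcal E[e_u,e_w]+2\nu\|\epsilon(e_u)\|^2_{L^2}={}&(\cR_u,e_u)+(\cR_w,\partial_te_w)+\langle\cR_{IF2},e_u-\cR_{IF1}\rangle_{\Gamma_s}\\
&+(\cR_{\rm div},e_p)+\langle\cR_{BC},\St^en\rangle_{\Gamma_f}+\langle\cR_{IF1},\St^en\rangle_{\Gamma_s}.
\end{align*}
The time integral of the second line is at most $CE_G(\mathcal B+\mathcal B_*)$. In the first line we use the trace theorem and Korn's inequality,
\[
\|e_u\|_{L^2(\Gamma_s)}\le C\|e_u\|_{H^1}\le C\big(\|\epsilon(e_u)\|_{L^2}+\|e_u\|_{L^2}\big).
\]
Young's and Gr\"onwall's inequalities then give \eqref{strong}.
\end{proof}

Since the solution is in general not in $H^2$, it is not evident that smooth functions can make $E_G$ small. Our last theorem shows that networks do so faster than any power of their width.

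\begin{theorem}\label{thm:rate}
Let $\Gamma_f$ be analytic and let $f\in\cD$. Assume that $f_1$ and $f_2$ extend holomorphically in $x$ to fixed complex neighborhoods of $\overline\Omega_f$ and $\overline\Omega_s$, where $|\partial_t^jf|\le C^{j+1}j!^{\,g}$ for some $g>1$ and all $j$. Then there are $a,c,C>0$ such that, for every large $W$, some $\tanh$ network with two hidden layers of width at most $W$ satisfies
\begin{equation}\label{rate}
E_G(\theta)\le Ce^{-cW^a},\qquad \mathcal B(\theta)\le\mathcal B_*+1 .
\end{equation}
Consequently, fix $\mathcal B_0\ge\mathcal B_*+1$, and let $\theta$ minimize $E_G$ up to an error $e^{-cW^a}$ among the networks of this size with $\mathcal B(\theta)\le\mathcal B_0$. Then the left-hand side of \eqref{strong} is $O(e^{-cW^a})$.
\end{theorem}

\begin{proof}
The last assertion follows from \eqref{rate} and \eqref{strong}. We prove \eqref{rate} in three parts.

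\medskip
\noindent\textbf{\underline{Part I:}} \emph{Moving the corners out of each subdomain.} For $i\in\{f,s\}$, choose a polynomial vector field $\xi_i$ that points strictly into $\Omega_i$ along every closed smooth piece of $\partial\Omega_i$. Such a field exists by a partition of unity and the Weierstrass theorem. For small $\varepsilon>0$, the map $\Xi_i(x)=x+\varepsilon\xi_i(x)$ sends $\overline\Omega_i$ into $\Omega_i$, and
\[
\rho(\Xi_i(x))\ge c\,(\rho(x)+\varepsilon).
\]
Indeed, near a corner $\Omega_i$ is the union or the intersection of two half-planes, and $\xi_i$ points strictly into both.

Let $U^\varepsilon=(u\circ\Xi_f,\,p\circ\Xi_f,\,w\circ\Xi_s)$. Its initial data vanish. By \eqref{glob}, its interior residuals are bounded by $C\varepsilon(\rho+\varepsilon)^{\sigma-2}$, so they are $O(\varepsilon^\sigma)$ in $L^2$. The residuals $\cR_{BC}$ and $\cR_{IF1}$ are $O(\varepsilon^\sigma)$ pointwise. On the boundary, each stress differs from the exact one by at most
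\[
C\int_0^\varepsilon(\rho+\tau)^{\sigma-2}\,d\tau\le C\min\big(\rho^{\sigma-1},\varepsilon\rho^{\sigma-2}\big),
\]
which is $O(\varepsilon^{\sigma-1/2})$ in $L^2(\partial\Omega_f)$. The same pointwise bound holds for $p\circ\Xi_f-p$ in $\Omega_f$. Hence
\begin{equation}\label{shift}
E_G(U^\varepsilon)+|\mathcal B(U^\varepsilon)-\mathcal B_*|\le C\varepsilon^{\sigma-1/2}.
\end{equation}

\medskip
\noindent\textbf{\underline{Part II:}} \emph{Holomorphic extension.} On the line $\re s=1$, the hypothesis on $f$ gives $|\hat f(s)|\le Ce^{-c|s|^{1/g}}$ in the complex neighborhoods. Let $x_0\in\overline\Omega_i$ be a point other than a corner, and put $h=c\rho(x_0)/|s|$. Rescale \eqref{Peq} by $h$ about $x_0$, and move the terms in $v$ to the left. Their coefficients are $O(h^2|s|^2)$, hence bounded, and $\eta$ stays in a compact subset of $\{\re\eta\ge0\}$.

Solutions of elliptic systems with analytic data are analytic up to an analytic boundary, with bounds that depend only on the local a priori estimate, the analytic bounds of the problem and the local norm of the solution \cite[Chapter 6]{Mo}. Across a flat edge, this applies after reflecting one side onto the other. We use \eqref{en} and decrease $c$. Then $(\hat v,\hat p)|_{\Omega_i}$ extends holomorphically to the complex ball of radius $h$ about $x_0$, with the bound
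\begin{equation}\label{hol}
Ch^{-2}|s|^Ce^{-c|s|^{1/g}} .
\end{equation}

Let $\varepsilon=e^{-N}$ and $A=(C_1N)^g$, with $C_1$ large. Define $U^{\varepsilon,A}$ by restricting the Laplace inversion integral for $U^\varepsilon$ to $|\im s|\le A$. By \eqref{hol} and Cauchy's estimates,
\[
\|U^\varepsilon-U^{\varepsilon,A}\|_{C^2}\le C\varepsilon^{-4}e^{-cA^{1/g}/2}\le C\varepsilon .
\]
About each point $(t,x)\in[0,T]\times\overline\Omega_i$, the relevant components of $U^{\varepsilon,A}$ extend to a polydisc of radius $c/A$ in $t$ and $c(\rho(x)+\varepsilon)/A$ in $x$. They are bounded there by $e^{CN}$.

\medskip
\noindent\textbf{\underline{Part III:}} \emph{The network.} Cover $[0,T]\times\overline\Omega_i$ by real boxes with one third of these radii. Each dyadic range of $\rho+\varepsilon$ needs $O(A^3)$ boxes, so $M\le CA^3N$ boxes suffice. Apply Lemma~\ref{lem:net} to each of the five components, with $N$ replaced by a fixed multiple of $N$, and place the five networks side by side. We obtain a network of width at most $CN^{12g+10}$ that is within $C\varepsilon$ of $U^\varepsilon$ in $C^2$. By \eqref{shift}, it satisfies \eqref{rate} with $a=1/(12g+10)$.
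\end{proof}

We have made no attempt to optimize the exponent $a$.

\section{Appendix}
The next lemma combines a partition of unity with Mhaskar's emulation of polynomials \cite{Mh}. Related constructions appear in \cite{DLM} for $\tanh$ networks, and in \cite{MOPS} for ReLU networks and elliptic corner singularities.

\begin{lemma}\label{lem:net}
Let $N\ge1$. Let an open set $D\subset\R\times\R^2$ be covered by $M\le e^N$ boxes
\[
Q_i=\{|t-t_i|<h_0,\ |x-x_i|_\infty<h_i\},\qquad e^{-N}\le h_0,h_i\le1 .
\]
Let $F:D\to\R$. Assume that, for each $i$, $F$ agrees on $D\cap3Q_i$ with a function that is holomorphic and bounded by $e^N$ on the polydisc with center $(t_i,x_i)$ and radii $3h_0,3h_i,3h_i$. Then some $\tanh$ network with two hidden layers of width at most $CM^4N^6$ is within $e^{-N}$ of $F$ in $C^2(D)$.
\end{lemma}

\begin{proof}
Order the boxes so that $h_1\ge h_2\ge\cdots\ge h_M$. Put $z_i=((t-t_i)/h_0,(x-x_i)/h_i)$. Fix a function $0\le\varphi\le1$ that equals $1$ on $[-1,1]^3$, is supported in $(-2,2)^3$, and has derivatives of order $m$ bounded by $C^mm!^2$. The functions
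\[
\varphi_i=\varphi(z_i)\prod_{j<i}\big(1-\varphi(z_j)\big)
\]
sum to $1$ on $D$. Let $F_i$ be $\varphi_i$ times the real part of the $i$th extension of $F$. Only boxes at least as large as $Q_i$ enter $\varphi_i$. So, by Leibniz's rule and Cauchy's estimates, the derivatives of $F_i$ of order $m$ in the variable $z_i$ are bounded by $e^N(CM)^mm!^2$.

Now regard $F_i$ as a function of $y=\tanh z_i$, taken componentwise. It is supported in a fixed compact subset of $(-1,1)^3$. Substitute $y=\cos\vartheta$, again componentwise. Both changes of variable are analytic near the support, so they preserve the derivative bounds with a new constant $C$. The Chebyshev coefficients of $F_i$ are therefore at most
\[
Ce^N\exp\big(-c(|k|/M)^{1/2}\big),\qquad k\in\mathbb N_0^3 .
\]
The Chebyshev polynomial of index $k$ has $C^2$ norm at most $C(1+|k|)^4$. For any given $C_2$, truncation at coordinate degree $k_0=\lceil C_1MN^2\rceil$, with $C_1$ large, thus leaves an error of at most $e^{-C_2N}$ in $C^2([-1,1]^3)$.

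Choose $b\in\R$ at which no derivative of $\tanh$ vanishes. Each monomial in $y$ is then a multiple of a derivative of $\tanh(\omega\cdot y+b)$ with respect to $\omega$ at $\omega=0$. Replace these derivatives by divided differences on one common grid. This shows that every polynomial of coordinate degree $k_0$ is a limit in $C^2([-1,1]^3)$ of linear combinations of $(k_0+1)^3$ neurons.

The first hidden layer computes the $3M$ components of the vectors $\tanh z_i$. The second layer has $M(k_0+1)^3\le CM^4N^6$ neurons, and the output is the sum of the approximations of the $F_i$. Returning to the variables $(t,x)$ and summing over $i$ multiplies the error by at most $CMe^{2N}$. A large enough $C_2$ completes the proof.
\end{proof}

\end{document}
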